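\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Indexability for Age of Job Minimization with Geometric Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the preemptive job-assignment system of Banerjee and Ulukus, in which jobs arrive at unit-size buffers according to Bernoulli processes and a server minimizes the long-term average of their positively weighted ages. For geometric service times, those authors state that the problem is indexable and give its Whittle index. We prove both statements, for all parameter values and with no cap on the age, by one change of variable. It removes the activation cost from the recursion for the relative value function, after which the optimal action is decided by a sign. The proof needs no discounting, no stationary distribution, no optimization over thresholds, and no general indexability criterion. The same change of variable gives indexability and an explicit index for every service time distribution with bounded mean residual service time, including all distributions with finite support.
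\end{abstract}

\section{Introduction}\label{sec:intro}
When latency-sensitive jobs are offloaded to a limited pool of machines, a server must decide in every slot which jobs to run. Banerjee and Ulukus~\cite{bu} measure the quality of these decisions by the \emph{age of job}, the time that the current job of a user has spent at the server. Minimizing this age is a restless multi-armed bandit problem. The Whittle index policy~\cite{whittle} is a natural candidate for it, but is defined only if the problem is indexable.

The main result of~\cite{bu}, stated there as Theorems~1 and~2, is that the problem is indexable for geometric service times, with an index that is an explicit quadratic in the age. The usual way to prove such a result has four stages. One shows that a threshold policy is optimal, evaluates every threshold policy, optimizes the threshold, and shows that the optimizer is monotone in the activation cost.

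In this work, we replace these stages with one short lemma. The idea is that preemption does not change the amount of service that a job needs. Hence, the total activation cost of a job does not depend on when it is served. Once we subtract the cost of serving the job without pause, the decision depends on the activation cost $\lambda$ only through the optimal average cost $g$. A job of age $n$ waits exactly when $g$ is at least an explicit number $\theta_n$, and $\lambda=\Lambda(g)$ for an explicit increasing function $\Lambda$. Thus, the problem is indexable, and the index is $\Lambda(\theta_n)$.

The whole proof is in Section~\ref{sec:geo}. In Section~\ref{sec:rvi}, we confirm that our relative value function is the limit of the truncated ones computed in~\cite{bu}. In Section~\ref{sec:gen}, we apply the same idea to non-geometric service times with bounded mean residual service time, for which indexability was not established in~\cite{bu}.

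\section{Related Works}\label{sec:related}
The two theorems appear in~\cite{bu} without proofs, and we know of no published proof for this exact model. We therefore compare with the proofs for the nearest models.

When the arrival probability is $1$, each arm is, up to a shift of the age, the age of information arm with an unreliable channel, whose index was found in~\cite{kadota}. In~\cite{tripathi}, the authors treated nondecreasing costs for that arm. They first proved that a threshold policy is optimal, locating the threshold by a two-sided inequality, and then deduced indexability.

The closest model with random arrivals is that of~\cite{tang}. Its metric, the age of synchronization, also stays at zero until an arrival and then grows until a successful service. There, the authors obtained the threshold structure from discounted problems, computed the average cost of each threshold, and showed that the best threshold increases with the activation cost. Threshold policies were likewise evaluated and optimized in~\cite{hsu}. In~\cite{nino}, the author avoided a separate threshold argument for a bufferless model by computing marginal work and cost metrics and applying a general verification theorem. In contrast, we evaluate no family of policies and use no outside theorem. Existence and uniqueness of the relative value function and the exact passive set, including ties, come from a single two-case argument.

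Several ingredients are not ours. The rule of waiting until the expected age penalty at delivery reaches the optimal average cost appears in~\cite{suncyr} for non-preemptive sampling, and our criterion has the same form. In~\cite{shisher}, an extension of that rule led to a Whittle index for general non-preemptive transmission times. Such criteria are one-step look-ahead rules, as in the monotone case of optimal stopping~\cite{crs}. Treating the average cost as the parameter is in the spirit of~\cite{dinkelbach}, and subtracting a known function from the value function is a standard device~\cite{ng}. Our contribution is the proof that results from combining these ideas in the preemptive model.

\section{System Model and Problem Formulation}\label{sec:model}
In~\cite{bu}, user $j$ of network $i$ has arrival probability $p_j^i\in(0,1]$ and weight $w_j^i>0$. With geometric service times, a job served by network $i$ finishes in that slot with probability $q_i\in(0,1]$. Relaxing the capacity constraints leaves one sub-problem per user, with a cost for each slot of service, denoted $\bar\lambda_i$ in~\cite{bu}. The scheduling problem is called indexable if every sub-problem is. Thus, we fix one user and write $p,w,q,\lambda$ for these quantities.

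The state is $e$ if the buffer is empty, and otherwise it is the age $n\in\{0,1,\dots\}$ of the stored job. These are the states $(0,\infty)$ and $(n,0)$ of~\cite{bu}. In state $n$, the passive action costs $wn$ and leads to $n+1$. The active action costs $wn+\lambda$, completes the job with probability $q$, and otherwise leads to $n+1$. State $e$ costs nothing and allows only the passive action. After a completion, or after a slot in $e$, the next state is $0$ with probability $p$ and $e$ otherwise. With $C(t)$ denoting the cost in slot $t$, the sub-problem is
\begin{align}\label{eq:problem}
 \inf_{\pi}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\mathbb{E}_\pi[C(t)],
\end{align}
where $\pi$ ranges over all causal policies.

We now write the optimality equations for the average cost $g$ and the relative value function $V$. We fix the free additive constant by $pV(0)+(1-p)V(e)=0$, so that the expected value after a completion is zero. The equation at $e$ then says $V(e)=-g$. With $\ell=1/p-1$, what remains is
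\begin{align}
 g+V(n)&=wn+\min\{V(n+1),\nonumber\\
 &\qquad\qquad\quad \lambda+(1-q)V(n+1)\},\label{eq:bell}\\
 V(0)&=\ell g.\label{eq:bdry}
\end{align}
On an infinite state space, these equations need a growth condition. We require $|V(n)|=O(n)$, the growth of the cost itself. Section~\ref{sec:rvi} shows that this selects the intended solution.

As in~\cite{bu}, the passive set $\mathcal{P}(\lambda)$ consists of $e$ and all $n$ for which the first entry attains the minimum in (\ref{eq:bell}); thus, ties are passive. The sub-problem is \emph{indexable} if $\mathcal{P}(\lambda)$ is nondecreasing in $\lambda$ and every state is passive for all large $\lambda$. We allow any real $\lambda$.

\section{Whittle Index for Geometric Job Completion}\label{sec:geo}
With $x^+=\max\{x,0\}$, we define
\begin{align}
 \theta_n&=w\Big(n+\frac1q\Big),\qquad \sigma_g(n)=\sum_{j\ge n}(g-\theta_j)^+,\\
 \Lambda(g)&=g-\theta_{-1}+q\ell g+q\sigma_g(0).\label{eq:Lambda}
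\end{align}
On any bounded range of $g$, the sum has finitely many nonzero terms. Hence, $\Lambda$ is continuous and piecewise linear with slope at least $1$, so it is an increasing bijection of $\mathbb{R}$.

In Lemma~\ref{lem:main}, we solve the optimality equations.

\begin{lemma}\label{lem:main}
For every $\lambda$, equations (\ref{eq:bell}) and (\ref{eq:bdry}) have exactly one solution $(g,V)$ with $|V(n)|=O(n)$. It satisfies $\Lambda(g)=\lambda$, and $n\in\mathcal{P}(\lambda)$ if and only if $\theta_n\le g$.
\end{lemma}

\begin{proof}
Fix $g$, and change the unknown from $V$ to $S$ by
\begin{align}\label{eq:sub}
 V(n)=\frac{\lambda+\theta_{n-1}-g}{q}-S(n).
\end{align}
The fraction grows by $w/q$ at each step, and $\lambda-qV(n+1)=g-\theta_n+qS(n+1)$. Thus, (\ref{eq:bell}) is equivalent to
\begin{align}\label{eq:S}
 S(n+1)-S(n)=\min\{\theta_n-g,\ qS(n+1)\},
\end{align}
where the first entry is still the passive action. Let $S$ be a solution with $|S(n)|=O(n)$. The second entry gives $S(n)\ge(1-q)S(n+1)$. Iterating, $S(n)\ge(1-q)^jS(n+j)\to0$, so $S\ge0$.

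If $\theta_n\le g$, the first entry is nonpositive and the second is nonnegative. Hence, $n$ is passive, and $S(n)=g-\theta_n+S(n+1)$.

On the remaining ages, where $\theta_n>g$, both entries are nonnegative. Hence, $S$ is nondecreasing there, and by (\ref{eq:S}) so are its increments. If one increment were positive, then $S(n)\to\infty$. Both entries, and so the increments, would then tend to infinity, contradicting $|S(n)|=O(n)$. Thus, the minimum in (\ref{eq:S}) is $0$. Its first entry is positive, so $n$ is not passive, and $S(n)=S(n+1)=0$.

Together, the two cases give $S=\sigma_g$. Conversely, $\sigma_g$ is bounded and satisfies (\ref{eq:S}), both sides being $-(g-\theta_n)^+$. Finally, for $S=\sigma_g$, condition (\ref{eq:bdry}) reads $\Lambda(g)=\lambda$, which has exactly one root.
\end{proof}

The fraction in (\ref{eq:sub}) is the expected cost, in excess of $g$ per slot, of serving the job without pause. Thus, $S(n)$ is the amount saved by waiting.

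In Theorem~\ref{thm:1}, we recover \cite[Theorem~1]{bu}.

\begin{theorem}\label{thm:1}
For geometric service times and all $p,q\in(0,1]$ and $w>0$, the sub-problem (\ref{eq:problem}) is indexable. Hence, so is the scheduling problem.
\end{theorem}

\begin{proof}
Since $\Lambda$ is strictly increasing, Lemma~\ref{lem:main} gives
\begin{align}\label{eq:passive}
 \mathcal{P}(\lambda)=\{e\}\cup\{n:\Lambda(\theta_n)\le\lambda\}.
\end{align}
This set grows with $\lambda$ and eventually contains each state.
\end{proof}

\begin{definition}
The Whittle index of a state $s\neq e$ is $W(s)=\inf\{\lambda: s\in\mathcal{P}(\lambda)\}$.
\end{definition}

In Theorem~\ref{thm:2}, we recover \cite[Theorem~2]{bu}.

\begin{theorem}\label{thm:2}
Under the assumptions of Theorem~\ref{thm:1}, for every $n\ge0$,
\begin{align}\label{eq:index}
 W(n)=w\left(\frac{qn^2}{2}+\Big(1-\frac q2+\frac qp\Big)n+\frac1p\right).
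\end{align}
\end{theorem}

\begin{proof}
By (\ref{eq:passive}), $W(n)=\Lambda(\theta_n)$, and by (\ref{eq:Lambda}),
\begin{align*}
 \Lambda(\theta_n)=w\Big(n+1+\ell(qn+1)+\frac{qn(n+1)}{2}\Big).
\end{align*}
Substituting $\ell=1/p-1$ gives (\ref{eq:index}).
\end{proof}

Since (\ref{eq:index}) is positive, restricting to $\lambda\ge0$, as in~\cite{bu}, does not change the index.

\section{Relation to Relative Value Iteration}\label{sec:rvi}
This section justifies the growth condition, and it is not used in the proofs above. In~\cite{bu}, the passive set is defined on the unbounded state space, while $V$ is computed by relative value iteration with the age capped at a large value $K$. That is, transitions to $K+1$ are redirected to $K$. Up to an additive constant, the iteration returns a solution $(g_K,V_K)$ of (\ref{eq:bdry}) and of (\ref{eq:bell}) for $n\le K$, with $V_K(K+1)$ read as $V_K(K)$.

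Formula (\ref{eq:index}) must refer to the uncapped model. For example, if $K=1$ and $q<1$, then $g_K=w$ and $V_K(1)=w/p$ solve the capped equations at $\lambda=qw/p$, and state $0$ is already passive, although $\lambda<w/p$. In Lemma~\ref{lem:cap}, we show that our solution solves (\ref{eq:problem}) and is the one obtained as the cap is removed. Part (a) is the standard verification argument~\cite{bertsekas}.

\begin{lemma}\label{lem:cap}
Let $\lambda\ge0$, and let $(g,V)$ be as in Lemma~\ref{lem:main}.
(a) From any initial state, the value of (\ref{eq:problem}) is $g$, and it is attained by the policy $\pi^*$ that is passive exactly on $\mathcal{P}(\lambda)$.
(b) As $K\to\infty$, any capped solutions satisfy $g_K\to g$ and $V_K(n)\to V(n)$ for every $n$.
\end{lemma}

\begin{proof}
(a) Let $s(t)$ be the state in slot $t$. Summing the optimality equations along any policy gives
\begin{align}\label{eq:tel}
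 \sum_{t=1}^T\mathbb{E}[C(t)]\ge Tg+V(s(1))-\mathbb{E}[V(s(T+1))],
\end{align}
with equality for $\pi^*$. By (\ref{eq:sub}), $V$ is bounded below, so $\pi^*$ has average cost at most $g$. Under any policy with finite average cost, the expected age, and hence $\mathbb{E}[V(s(T+1))]$, is bounded along a subsequence. By (\ref{eq:tel}), its average cost is at least $g$.

(b) Fix an integer $n_0$ with $wn_0>g$, and let $K>n_0$. Since $\pi^*$ is active at all ages from $n_0$ on, it can be run in the capped model, where it costs at most $g$. Thus, (\ref{eq:tel}) for $(g_K,V_K)$ gives $g_K\le g$.

Define $S_K$ from $(g_K,V_K)$ by (\ref{eq:sub}). It satisfies (\ref{eq:S}), with $g_K$ in place of $g$, for $n<K$. The equation at $K$ is $g_K-wK=\min\{0,\lambda-qV_K(K)\}$. Its left side is negative, which gives $qS_K(K)=w(1-q)/q$. For $n\ge n_0$ we have $\theta_n-g_K>w/q$, so downward induction in (\ref{eq:S}) yields
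\begin{align*}
 S_K(n)=(1-q)^{K-n}S_K(K),\qquad n_0\le n<K.
\end{align*}
As $\sigma_{g_K}$ vanishes at these ages, $S_K(n)-\sigma_{g_K}(n)\to0$ for each $n\ge n_0$. The same follows for $n<n_0$, because (\ref{eq:S}) expresses $S(n)$ as a $1$-Lipschitz function of $S(n+1)$. Now, (\ref{eq:bdry}) gives $\Lambda(g_K)\to\lambda$. Hence, $g_K\to g$, and then $V_K(n)\to V(n)$ by (\ref{eq:sub}).
\end{proof}

\section{Whittle Index for Non-Geometric Job Completion}\label{sec:gen}
We now let the service times be independent copies of an integer random variable $Y\ge1$. A stored job has state $(n,k)$, where $n$ is its age, $k$ is the service it has received, and $P(Y>k)>0$. Let $R_k$ be distributed as $Y-k$ given $Y>k$, and define
\begin{align*}
 h_k=P(R_k=1),\quad m_k=\mathbb{E}[R_k],\quad v_k=\mathbb{E}\Big[\tbinom{R_k}{2}\Big].
\end{align*}
We assume that the mean residual service time $m_k$ is bounded in $k$. This holds for every distribution with finite support, and so for the non-geometric examples of~\cite{bu}. Then, $v_k=\sum_{j\ge1}P(R_k>j)\,m_{k+j}\le(\sup_j m_j)^2$ is also bounded. Here and below, terms with probability zero are omitted.

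The optimality equations become $V(0,0)=\ell g$ and
\begin{align}\label{eq:bellgen}
 g+V(n,k)&=wn+\min\{V(n+1,k),\nonumber\\
 &\qquad\lambda+(1-h_k)V(n+1,k+1)\}.
\end{align}
We require $|V(n,k)|/(1+n)$ to be bounded, and we define $\mathcal{P}(\lambda)$ and $W$ as before. In Theorem~\ref{thm:3}, we extend the results of Section~\ref{sec:geo} to this setting.

\begin{theorem}\label{thm:3}
Let $p\in(0,1]$, $w>0$, and $\sup_k m_k<\infty$. For every $\lambda$, the optimality equations have exactly one solution satisfying this growth condition. The sub-problem is indexable, and
\begin{align}\label{eq:indexgen}
 W(n,k)=\frac{w}{m_0}\Big(&(m_0+\ell)(n+m_k)-v_0\nonumber\\
 &+\sum_{j\ge0}(n+m_k-m_0-j)^+\Big).
\end{align}
If only $\lambda\ge0$ is allowed, the index is the positive part of (\ref{eq:indexgen}).
\end{theorem}

\begin{proof}
Fix $g$, let $\theta_{n,k}=w(n+m_k)$, and set $V=U-S$, where
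\begin{align*}
 U(n,k)&=m_k(wn+\lambda-g)+wv_k,\\
 S(n,k)&=\sum_{j\ge n}(g-\theta_{j,k})^+.
\end{align*}
This $V$ satisfies the growth condition. Since $U$ is the expected excess cost of serving without pause, conditioning on the first slot gives $g+U(n,k)=wn+\lambda+(1-h_k)U(n+1,k+1)$. Hence, under the passive and active actions, the right side of (\ref{eq:bellgen}) exceeds the left side by, respectively,
\begin{align*}
 A_0&=(\theta_{n,k}-g)^+,\\
 A_1&=S(n,k)-(1-h_k)S(n+1,k+1).
\end{align*}
The quantity $k+m_k=\mathbb{E}[Y\mid Y>k]$ is nondecreasing in $k$. Thus, $\theta_{j+1,k+1}\ge\theta_{j,k}$, and so $0\le A_1\le S(n,k)$. If $\theta_{n,k}\le g$, then $A_0=0\le A_1$. Otherwise, $S(n,k)=0$, and $A_1=0<A_0$. Therefore, (\ref{eq:bellgen}) holds, and $(n,k)$ is passive exactly when $\theta_{n,k}\le g$.

Next, let $V_1$ and $V_2$ satisfy (\ref{eq:bellgen}) and the growth condition, with the same $g$. From a state $s_0$, follow actions that are minimizing for $V_2$. Let $\rho_t$ be the probability that the job is unfinished after $t$ slots. On that event, the state $s_t$ and the cost $C_t$ are deterministic. Iterating (\ref{eq:bellgen}),
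\begin{align*}
 V_a(s_0)\le\sum_{t=0}^{T-1}\rho_t(C_t-g)+\rho_TV_a(s_T),\quad a=1,2,
\end{align*}
with equality for $a=2$. Since $\rho_t$ is nonincreasing and $C_t-g\ge wt/2$ for large $t$, the equality gives $\rho_T(wT^2/4-O(T))\le O(1)$, so $T\rho_T\to0$. Thus, $V_1(s_0)-V_2(s_0)\le\rho_T(V_1-V_2)(s_T)\to0$. By symmetry, $V_1=V_2$.

It remains to impose $V(0,0)=\ell g$. This reads $\lambda=\Lambda_Y(g)$, where
\begin{align*}
 \Lambda_Y(g)=\frac{1}{m_0}\Big((m_0+\ell)g-wv_0+\sum_{j\ge0}(g-\theta_{j,0})^+\Big)
\end{align*}
is an increasing bijection of $\mathbb{R}$. Hence, $g$ is unique, and $(n,k)$ is passive exactly when $\lambda\ge\Lambda_Y(\theta_{n,k})$. This proves indexability and (\ref{eq:indexgen}).
\end{proof}

The function $V$ is again bounded below, so Lemma~\ref{lem:cap}(a) holds here with the same proof. We claim the convergence in Lemma~\ref{lem:cap}(b) only for geometric service times.

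\section{Conclusion}
We gave a short proof of the indexability theorem and the Whittle index formula of~\cite{bu} for geometric service times. Subtracting the cost of uninterrupted service reduced the optimality equations to a recursion that does not contain the activation cost, and both results followed from the signs of its two entries. For service times with bounded mean residual service time, the same subtraction gave indexability and an explicit index, so that no numerical search for the index is needed in this class.

\begin{thebibliography}{99}
\bibitem{bu} S.~Banerjee and S.~Ulukus. Preemptive scheduling for age of job minimization in task-specific machine networks. arXiv:2602.02435, 2026.
\bibitem{whittle} P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A:287--298, 1988.
\bibitem{kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Transactions on Networking}, 26(6):2637--2650, 2018.
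\bibitem{tripathi} V.~Tripathi and E.~Modiano. A Whittle index approach to minimizing functions of age of information. arXiv:1908.10438, 2019.
\bibitem{tang} H.~Tang, J.~Wang, Z.~Tang, and J.~Song. Scheduling to minimize age of synchronization in wireless broadcast networks with random updates. arXiv:1907.07380, 2019.
\bibitem{hsu} Y.-P.~Hsu. Age of information: Whittle index for scheduling stochastic arrivals. arXiv:1801.03422, 2018.
\bibitem{nino} J.~Ni\~no-Mora. Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis. \emph{Mathematics}, 11:4394, 2023. Also arXiv:2601.13130.
\bibitem{suncyr} Y.~Sun and B.~Cyr. Sampling for data freshness optimization: Non-linear age functions. arXiv:1812.07241, 2018.
\bibitem{shisher} M.~K.~C.~Shisher and Y.~Sun. How does data freshness affect real-time supervised learning? arXiv:2208.06948, 2022.
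\bibitem{crs} Y.~S.~Chow, H.~Robbins, and D.~Siegmund. \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\bibitem{dinkelbach} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498, 1967.
\bibitem{ng} A.~Y.~Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.
\bibitem{bertsekas} D.~P.~Bertsekas. \emph{Dynamic Programming and Optimal Control}, volume~II. Athena Scientific, 4th edition, 2012.
\end{thebibliography}

\end{document}
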